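# GENERATIVE LEARNABILITY DOES NOT REQUIRE GAUSSIAN LATENTS: THE FINITE-SAMPLE WASSERSTEIN LAW ON GAUGE ORBITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning a well-conditioned Gaussian latent in $\mathbb R^d$ from $n$ samples has minimax squared 2-Wasserstein risk of order $\psi_n(d)=\min\{d,d^2/n\}$. We extend this law to unknown, well-conditioned linear images of any isotropic distribution that satisfies Talagrand's transport inequality. The covariance then no longer determines the latent law. We prove that the cumulative minimax risk is at most a constant times $\sum_{n\le N}\psi_n(d)$ for all $N$ and $d$, and that the risk is at most a constant times $\psi_n(d)$ for all large $n$. A one-sided smoothness condition gives a matching lower bound at every $n$. At exceptional sample sizes our upper bound loses one logarithm, and we show that a logarithmic loss does occur. The bound with one logarithm also holds for independent components with unknown marginals, with no identifiability assumption. The main tool is a localized oracle inequality in $W_2$ that is independent of the ambient dimension and valid for every data law with a finite second moment.

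## 1 INTRODUCTION

The second stage of a latent generative model must learn, from finitely many images, the distribution produced by a tokenizer. Anonymous (2026, Theorem 3) quantified this cost for Gaussian latents. When the covariance lies between $(1-\rho)I$ and $(1+\rho)I$, the minimax $W_2^2$ risk has order $\psi_n(d)=\min\{d,d^2/n\}$. From this they derived image-space bounds and a sufficient condition for a wider tokenizer to generate worse while reconstructing better.

Their upper bound estimates a covariance matrix, which suffices because a Gaussian has no other structure. Suppose instead that $Z=A\xi$, with $\xi$ isotropic and non-Gaussian. The covariance reveals $AA^\top$ and says nothing about the orthogonal factor of $A$. That factor can move the law by order $d$ in $W_2^2$, as happens when a uniform law on a cube is rotated by $45^\circ$ in disjoint coordinate planes. Likelihoods need not exist, and the empirical measure can require exponentially many samples. *Does the $d^2/n$ law survive when second moments no longer determine the latent distribution?*

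We show that it does under Talagrand's inequality. The proof compares two candidate laws using a Lipschitz function of the whole sample. On the $n$-fold product space, $W_1$ and $W_2$ differ by at most an additive constant, so such a function detects $W_2$ separation at the parametric rate. We combine these tests into an estimator whose risk is bounded by an increment of a free energy. The increments telescope over sample sizes.

The paper makes three contributions. (1) **An oracle inequality in $W_2$.** For models satisfying Talagrand's inequality, we bound the risk by a local complexity, with no dependence on dimension and with arbitrary misspecification (Theorem 2). (2) **The finite-sample law for non-Gaussian latents.** Our main result, Theorem 4, contains the Gaussian law as a special case. Corollary 7 extends its image-space consequences. (3) **The scope of the law.** We prove that it cannot hold at every sample size uniformly over this class, and that sub-Gaussian tails cannot replace the transport inequality (Theorem 5). We also treat unknown independent components (Theorem 6). All results are information-theoretic, and we make no claim of computational efficiency.

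## 2 Related Work

**Parametric rates in $W_2$.** The direct predecessor of this paper is Anonymous (2026). Covariance methods also handle families $\Sigma^{1/2}\xi$, which have no unknown orthogonal factor (Flamary et al., 2019; Divol et al., 2024, Section 4.1). The closest general theory is that of Divol et al. (2024). They assume a Poincaré inequality for a source law and obtain near-parametric rates for transport maps that are gradients of smooth convex potentials from a low-entropy class. Our functional inequality is stronger than theirs, but optimal maps between our laws need not be smooth, or even exist. We know of no earlier $W_2$ bound of order $d^2/n$, even up to logarithms, under the hypotheses used here.

**Estimators built from tests.** Estimation by pairwise tests goes back to Le Cam (1973) and Birgé (1983). Baraud (2021) treats several losses, including $W_1$. Baraud (2022) and Khribch & Alquier (2026) build posterior distributions from robust tests. Our aggregation step follows this line and uses the localized priors of Catoni (2007). The passage between cumulative and single-sample risk is familiar for Kullback–Leibler loss (Yang & Barron, 1999). The ingredient we add is a test for $W_2$. Its analysis uses the conditioning argument of Marton (1996) and the tensorization theorem of Talagrand (1996). The link between $W_2$ and concentration on product spaces is also central to Gozlan (2009).

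**Independent component analysis.** Auddy & Yuan (2023) study optimal recovery of a high-dimensional mixing matrix, and Laplante et al. (2026) use Wasserstein distances to the Gaussian to find components. Recovering the matrix requires non-Gaussian sources. Our target is the distribution, so any number of sources may be Gaussian or nearly so.

## 3 Problem Setup and Gauge Orbits

A *shape* is a law $P_0$ on $\mathbb R^d$ with mean zero and identity covariance. Fix $0<\rho<1$ and put

$$\mathcal A_d(\rho)=\{A\in\mathbb R^{d\times d}:(1-\rho)I\preceq AA^\top\preceq(1+\rho)I\},\qquad P_A=A_\#P_0 .$$

In the terminology of Anonymous (2026), the laws $P_A$ form the well-conditioned part of the linear gauge orbit of $P_0$. The learner knows $P_0$ and observes $n$ independent samples from $P_A$. Its minimax risk is

$$\mathfrak R_n(P_0)=\inf_{\widehat Q}\sup_{A\in\mathcal A_d(\rho)}\mathbb E_A\,W_2^2(P_A,\widehat Q),\tag{1}$$

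where $\widehat Q$ may be any estimator with values in $\mathcal P_2(\mathbb R^d)$. For $P_0=\mathcal N(0,I)$ this is exactly their risk $\mathfrak R_{n,d}(\rho)$.

A law $\mu\in\mathcal P_2$ satisfies *Talagrand's inequality* $T_2(\sigma^2)$ if

$$W_2^2(\nu,\mu)\le2\sigma^2\,\mathrm{KL}(\nu\|\mu)\qquad\text{for all }\nu .$$

This holds for every $\sigma$-Lipschitz image of a standard Gaussian of any dimension, including singular and non-log-concave images. It also follows from a logarithmic Sobolev inequality (Otto & Villani, 2000).

For lower bounds, we call $P_0$ *$\beta$-semiconcave*, with $\beta\ge1$, if it has a positive density $e^{-V}$ such that $V(x)-\beta\|x\|^2/2$ is concave. Diffusion noise produces this property. If $\xi$ has a $T_2(\sigma^2)$ shape, $g$ is an independent standard Gaussian and $0<\tau\le1$, then $\sqrt{1-\tau}\,\xi+\sqrt\tau\,g$ has a shape that is both $T_2(\sigma^2)$ and $\tau^{-1}$-semiconcave.

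## 4 Transport Inequalities Make Latent Laws Testable

Lipschitz statistics measure $W_1$, which can be much smaller than $W_2$. Talagrand's inequality limits the gap.

**Lemma 1 (Additive comparison).** *If $\mu$ and $\nu$ satisfy $T_2(\sigma^2)$, then $W_2(\mu,\nu)\le W_1(\mu,\nu)+\sigma\sqrt{2\pi}$. Consequently, for every $n$,*

$$\sqrt n\,W_2(\mu,\nu)\le W_1(\mu^{\otimes n},\nu^{\otimes n})+\sigma\sqrt{2\pi},\tag{2}$$

*where the product space carries its Euclidean norm.*

For a prior $\Pi$ on candidate laws, define the free energy

$$F_P(t)=-\log\int e^{-tW_2^2(P,Q)}\,d\Pi(Q).$$

It is nonnegative and nondecreasing in $t\ge0$.

**Theorem 2 (Localized Wasserstein oracle inequality).** *Let $\Pi$ be a probability measure on a $W_2$-compact set of $T_2(\sigma^2)$ laws on $\mathbb R^d$. There is an estimator, depending only on $(\Pi,\sigma,n)$ and the sample, such that for every $P\in\mathcal P_2(\mathbb R^d)$,*

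$$\mathbb E_P W_2^2(P,\widehat Q)\le\frac{200\sigma^2}{n}\left[1+F_P\!\left(\frac{7n}{\sigma^2}\right)-F_P\!\left(\frac{n}{200\sigma^2}\right)\right].\tag{3}$$

The subtracted term is what removes logarithms in Section 5. Dropping it already gives bounds for general generator families.

**Corollary 3 (Finite and parametric generator families).** *For any $T_2(\sigma^2)$ laws $Q_1,\dots,Q_M$, some estimator satisfies, for every $P\in\mathcal P_2(\mathbb R^d)$,*

$$\mathbb E_PW_2^2(P,\widehat Q)\le1400\min_jW_2^2(P,Q_j)+\frac{200\sigma^2(1+\log M)}n.\tag{4}$$

*If $T_2(\sigma^2)$ laws $Q_\theta$ are indexed by the unit ball of a norm on $\mathbb R^k$, and $W_2(Q_\theta,Q_{\theta'})\le\Lambda\|\theta-\theta'\|$, then some estimator satisfies*

$$\mathbb E_PW_2^2(P,\widehat Q)\le C\inf_\theta W_2^2(P,Q_\theta)+\frac{C\sigma^2k}{n}\log\left(e+\frac{n\Lambda^2}{\sigma^2k}\right).\tag{5}$$

In particular, Eq. 5 applies to Lipschitz-parametrized networks that are $\sigma$-Lipschitz in their Gaussian input. Appendix B proves the results of this section.

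## 5 Finite-Sample Learnability Beyond Gaussian Latents

### 5.1 The Finite-Sample Law on a Gauge Orbit

**Theorem 4 (Non-Gaussian finite-sample law).** *There are a universal $c>0$ and a constant $C_\rho$ depending only on $\rho$ such that the following hold for every $d$ and every shape $P_0$ on $\mathbb R^d$.*

*(a) If $P_0$ satisfies $T_2(\sigma^2)$, then for all $N,n\ge1$,*

$$\sum_{m=1}^N\mathfrak R_m(P_0)\le C_\rho\sigma^2\sum_{m=1}^N\psi_m(d),\qquad \mathfrak R_n(P_0)\le C_\rho\sigma^2\frac{d^2}{n}\log\left(1+\frac nd\right).\tag{6}$$

*(b) Under the same assumption there is a finite $n_0=n_0(P_0,\rho,\sigma)$ such that*

$$\mathfrak R_n(P_0)\le C_\rho\sigma^2\psi_n(d)\qquad\text{for all }n\ge n_0.\tag{7}$$

*If $P_0$ is invariant under $O(d)$, one can take $n_0=1$.*

*(c) If $P_0$ is $\beta$-semiconcave, then for every $n\ge1$,*

$$\mathfrak R_n(P_0)\ge c\min\left\{\rho^2d,\frac{d^2}{\beta n}\right\}.\tag{8}$$

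The Gaussian law is the case $P_0=\mathcal N(0,I)$, with $\sigma=\beta=n_0=1$. For any shape satisfying both hypotheses,

$$\sum_{n\le N}\mathfrak R_n(P_0)\asymp_{\rho,\sigma,\beta}\sum_{n\le N}\psi_n(d)\asymp d^2\log(1+N/d)$$

for all $N$ and $d$. For such shapes the single-sample relation $\mathfrak R_n\asymp\psi_n(d)$ holds whenever $n/d$ is bounded, and again for all $n\ge n_0$.

Exceptions between these ranges are rare. Since $\mathfrak R_n$ is nonincreasing, Eq. 6 bounds the average of $\mathfrak R_n/\psi_n(d)$ over $n=2d,4d,\dots,2^Jd$ by $C_\rho\sigma^2$, for every $J$. Appendix C contains the proof of the theorem.

### 5.2 Limits of the Law

The threshold $n_0$ cannot be removed from part (b), and tail bounds cannot replace $T_2$ in part (a).

**Theorem 5 (Two obstructions).** *There are universal constants $c>0$ and $n_1$ such that, for all $d\ge2$, $n\ge n_1$ and $0<\rho<1$:*

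*(a) some $T_2(13)$ shape has $\mathfrak R_n(P_0)\ge c\,d\log(n)/n$;*

*(b) some shape whose linear marginals are sub-Gaussian with a universal constant has $\mathfrak R_n(P_0)\ge c\,d/\sqrt n$, and hence $\sum_{m\le n}\mathfrak R_m(P_0)\ge c\,d\sqrt n$.*

The shapes depend on $n$. Together with Eq. 6, part (a) shows that in each fixed dimension $d\ge2$ the worst risk over $T_2(13)$ shapes has order exactly $\log(n)/n$. All these orbits have the same covariance matrices as the Gaussian orbit, so the latent spectrum alone does not determine learnability. Appendix D gives the constructions.

### 5.3 Unknown Independent Components

The learner need not know the shape if its coordinates are independent.

**Theorem 6 (Unknown marginals and unknown gauge).** *Consider all laws $A_\#(P_1\otimes\dots\otimes P_d)$, where $A\in\mathcal A_d(\rho)$ and each $P_i$ is a $T_2(\sigma^2)$ shape on $\mathbb R$, with $\sigma\ge1$. For all $n$ and $d$, the minimax $W_2^2$ risk over this class lies between*

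$$c\rho^2\psi_n(d)\qquad\text{and}\qquad C_\rho\sigma^2\frac{d^2}n\log\left(1+\frac nd\right).$$

Thus any fixed error per coordinate is attainable with $O(d)$ samples. The proof is in Appendix E.

### 5.4 Image-Space Risk and Reversal

Suppose each $A$ comes with an image law $P_{X,A}$ and a decoder $D_A$ that is bi-Lipschitz with constants $0<m_d\le L_d$. Put $\delta_d=\sup_AW_2(P_{X,A},D_{A\#}P_A)$. Define $\mathfrak R_n^{\rm img}$ as in Eq. 1, with loss $W_2^2(P_{X,A},D_{A\#}\widehat Q)$. A bar denotes the average over $1\le n\le N$.

**Corollary 7 (Non-Gaussian image-space law).** *If $P_0$ is $T_2(\sigma^2)$ and $\beta$-semiconcave, then for every $N$,*

$$\frac{c\rho^2m_d^2}{\beta}\,\overline\psi_N(d)-\delta_d^2\le\overline{\mathfrak R}{}^{\rm img}_N\le2\delta_d^2+C_\rho\sigma^2L_d^2\,\overline\psi_N(d).\tag{9}$$

*Without averaging, the lower bound holds for every $n$. The upper bound holds for $n\ge n_0$, and for every $n$ if $\psi_n(d)$ is replaced by $(d^2/n)\log(1+n/d)$.*

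The reversal criterion of Anonymous (2026) therefore extends to non-Gaussian families. A family with smaller $\delta_d$ has larger minimax image risk whenever its lower bound exceeds the upper bound of the other family.

## 6 Conclusion

The order $\min\{d,d^2/n\}$ governs the gauge orbit of every semiconcave shape satisfying Talagrand's inequality, both cumulatively and at all large sample sizes. One question remains open. At a single large $n\ge d$, the worst risk over $T_2(13)$ shapes lies between constant multiples of $(d^2+d\log n)/n$ and $(d^2/n)\log(1+n/d)$. We have not determined its joint dependence on $n$ and $d$, or whether semiconcavity rules out the logarithm.

## APPENDIX

## A Conventions and Standard Facts

The constants $c,C$ are universal, and $C_\rho$ depends only on $\rho$. Their values may vary between occurrences. We use the following facts; see Gozlan & Léonard (2010) for a survey of the first two.

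**(F1)** The standard Gaussian is $T_2(1)$, and a product of $T_2(\sigma^2)$ laws is $T_2(\sigma^2)$ (Talagrand, 1996). An $L$-Lipschitz image of a $T_2(\sigma^2)$ law is $T_2(L^2\sigma^2)$ (Djellout et al., 2004).

**(F2)** Under $T_2(\sigma^2)$, every $L$-Lipschitz $f$ satisfies $\log\mathbb Ee^{f-\mathbb Ef}\le L^2\sigma^2/2$ (Bobkov & Götze, 1999). The Poincaré inequality $\operatorname{Var}f\le\sigma^2\mathbb E\|\nabla f\|^2$ also holds for smooth $f$ (Otto & Villani, 2000). In particular, $\sigma\ge1$ for a shape.

**(F3)** The function $W_2^2$ is jointly convex under mixtures. It is at least the sum of the squared distances between block marginals, with equality for product laws.

**(F4)** A subset of a ball of radius $R$ in a $k$-dimensional normed space contains an $\eta$-net of size at most $(1+2R/\eta)^k$.

**(F5)** (Fano's inequality.) Suppose $P_1,\dots,P_M$ are pairwise at $W_2$-distance at least $s$, and $\mathrm{KL}(P_j\|\bar P)\le\Delta$ for some common $\bar P$. If $n\Delta+\log2\le\frac12\log M$, then every estimator, possibly randomized, has average $W_2^2$ risk at least $s^2/8$ over these laws.

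## B The Wasserstein Oracle Inequality

### B.1 Additive Comparison

*Proof of Lemma 1.* Write $W=W_2(\mu,\nu)$ and let $(X,Y)$ be any coupling. For $0<t\le W$, let $p_t$ be the probability of the event $\{\|X-Y\|\le W-t\}$.

If $p_t>0$, let $\mu'$ and $\nu'$ be the laws of $X$ and $Y$ conditioned on this event. Their densities relative to $\mu$ and $\nu$ are at most $1/p_t$, so both relative entropies are at most $\log(1/p_t)$. Also $W_2(\mu',\nu')\le W-t$. The triangle inequality and $T_2$ give

$$W\le W-t+2\sigma\sqrt{2\log(1/p_t)},$$

that is, $p_t\le e^{-t^2/(8\sigma^2)}$. Therefore

$$W-\mathbb E\|X-Y\|\le\int_0^Wp_t\,dt\le\sigma\sqrt{2\pi}.$$

Optimizing the coupling proves the first claim. Equation 2 follows by applying it to the product laws, using (F1) and (F3). □

### B.2 Pairwise Tests

First suppose that $\Pi$ gives positive masses $\Pi_1,\dots,\Pi_M$ to finitely many laws $Q_1,\dots,Q_M$. Put

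$$\mu_i=Q_i^{\otimes n},\qquad w_{ij}=W_1(\mu_i,\mu_j)/\sigma .$$

By Kantorovich–Rubinstein duality, there are 1-Lipschitz functions $f_{ij}=-f_{ji}$ on $\mathbb R^{nd}$ with

$$\int f_{ij}\,d\mu_j=\frac{\sigma w_{ij}}2=-\int f_{ij}\,d\mu_i .$$

Define the antisymmetric matrix $T_{ij}(z)=w_{ij}f_{ij}(z)/(2\sigma)$. A large value of $T_{ij}$ is evidence for $Q_j$ against $Q_i$.

The following quantities enter only the analysis. Let $r_i=\sqrt n\,W_2(P,Q_i)/\sigma$, and let $r_*=\min_ir_i$ be attained at $i_*$. Couple the sample $\mathbf Z\sim P^{\otimes n}$ optimally with $\mathbf Z'\sim\mu_{i_*}$. Then $\zeta=\|\mathbf Z-\mathbf Z'\|/\sigma$ satisfies $\mathbb E\zeta^2=r_*^2$.

**Lemma 8 (Exponential moment of a test).** *For all $i,j$,*

$$\log\mathbb E\exp\left(-T_{ij}(\mathbf Z)-2\zeta^2\right)\le-\frac{r_i^2}{96}+\frac92r_j^2+\frac15 .$$

*Proof.* Write $w=w_{ij}$. Since $W_1(\mu_{i_*},\mu_j)\le\sigma(r_*+r_j)\le2\sigma r_j$, we have $\mathbb Ef_{ij}(\mathbf Z')\ge\sigma(w/2-2r_j)$. The function $T_{ij}$ is $w/(2\sigma)$-Lipschitz, so (F1) and (F2) give

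$$\log\mathbb Ee^{-T_{ij}(\mathbf Z')}\le-\frac w2\left(\frac w2-2r_j\right)+\frac{w^2}8\le-\frac{w^2}{16}+4r_j^2 .$$

Moreover,

$$|T_{ij}(\mathbf Z)-T_{ij}(\mathbf Z')|\le\frac{w\zeta}2\le\frac{w^2}{32}+2\zeta^2 .$$

The left side in the lemma is thus at most $-w^2/32+4r_j^2$. By Eq. 2 and the triangle inequality, $r_i\le r_j+w+\sqrt{2\pi}$, so $w^2\ge r_i^2/3-r_j^2-2\pi$. Substituting this and using $\pi/16<1/5$ completes the proof. □

### B.3 Localized Aggregation

*Proof of Theorem 2.* We continue with a finite prior. For probability vectors $\alpha,\alpha'$, set

$$\Psi(\alpha,\alpha')=\alpha^\top T(\mathbf Z)\alpha'+\mathrm{KL}(\alpha\|\Pi)-\mathrm{KL}(\alpha'\|\Pi).$$

This function is continuous, strictly convex in $\alpha$, concave in $\alpha'$, and zero when $\alpha=\alpha'$. The minimax theorem gives

$$\min_\alpha\max_{\alpha'}\Psi=\max_{\alpha'}\min_\alpha\Psi\le0 .$$

The minimizer $\widehat\alpha$ on the left is unique, and hence continuous in $\mathbf Z$. Our estimator is $\widehat Q=\sum_i\widehat\alpha_iQ_i$.

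Let

$$\Phi(t)=-\log\sum_i\Pi_ie^{-tr_i^2},\qquad\Pi^t_i=\Pi_ie^{\Phi(t)-tr_i^2}.$$

Every probability vector $\alpha$ satisfies

$$\mathrm{KL}(\alpha\|\Pi^t)=\mathrm{KL}(\alpha\|\Pi)+t\sum_i\alpha_ir_i^2-\Phi(t).\tag{10}$$

Take $a=1/192$ and $b=9/2$, and define

$$Y_i=\sum_j\Pi^b_j\left[-T_{ij}(\mathbf Z)-2\zeta^2+2ar_i^2-br_j^2-\tfrac15\right].$$

Lemma 8 and Jensen's inequality give $\mathbb Ee^{Y_i}\le1$.

Write $\widehat r^{\,2}=\sum_i\widehat\alpha_ir_i^2$. The inequality $\Psi(\widehat\alpha,\Pi^b)\le0$, together with Eq. 10 at $t=b$ and $\alpha=\Pi^b$, yields

$$\sum_i\widehat\alpha_iY_i\ge\mathrm{KL}(\widehat\alpha\|\Pi)+2a\widehat r^{\,2}-\Phi(b)-2\zeta^2-\tfrac15 .$$

The Gibbs variational inequality with reference measure $\Pi^a$, together with Eq. 10 at $t=a$, yields

$$\sum_i\widehat\alpha_iY_i\le\mathrm{KL}(\widehat\alpha\|\Pi)+a\widehat r^{\,2}-\Phi(a)+\log\sum_i\Pi_i^ae^{Y_i}.$$

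The last term has nonpositive expectation, because $\Pi^a$ is deterministic. Combining the two displays and using $\Phi(b)+2r_*^2\le\Phi(b+2)$, we obtain

$$\mathbb E\widehat r^{\,2}\le192\left[\tfrac15+\Phi(13/2)-\Phi(1/192)\right].\tag{11}$$

By (F3), $W_2^2(P,\widehat Q)\le\sigma^2\widehat r^{\,2}/n$. Since $\Phi(t)=F_P(tn/\sigma^2)$, this proves the theorem for finite priors.

For a general prior, push $\Pi$ forward to a nearest point of a finite $\epsilon\sigma/\sqrt n$-net of the compact set. Each normalized distance $r$ becomes some $\tilde r$ with $|r-\tilde r|\le\epsilon$. For a small universal $\epsilon$,

$$\tfrac{13}2\tilde r^2\le7r^2+\tfrac15,\qquad\tfrac1{192}\tilde r^2\ge\tfrac1{200}r^2-\tfrac15 .$$

Applying Eq. 11 to the finite prior now gives Eq. 3. □

*Proof of Corollary 3.* For the uniform prior,

$$0\le F_P(t)\le t\min_jW_2^2(P,Q_j)+\log M,$$

which gives Eq. 4. For Eq. 5, apply Eq. 4 to an $\eta$-net of the parameter ball with $\eta^2=\sigma^2k/(n\Lambda^2)$, and use (F4). □

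## C Minimax Theory on Gauge Orbits

### C.1 Wasserstein Geometry of an Orbit

Each $A\in\mathcal A_d(\rho)$ factors as $A=SU$, where $U\in O(d)$ and $S$ lies in the convex body

$$\mathcal S=\{S=S^\top:\sqrt{1-\rho}\,I\preceq S\preceq\sqrt{1+\rho}\,I\}.$$

This body has dimension $k=d(d+1)/2$. Define $\ell(U)=W_2(P_0,U_\#P_0)$. Coupling $A\xi$ with $A'\xi$ and using isotropy gives

$$W_2(P_A,P_{A'})\le\|A-A'\|_F.\tag{12}$$

**Lemma 9 (Splitting of the orbit metric).** *Let $S,S'\in\mathcal S$, $U,U'\in O(d)$ and $W=W_2(P_{SU},P_{S'U'})$. If $S,S'\succeq sI$ with $s>0$, then $\|S-S'\|_F\le\sqrt2\,W/s$. Moreover, for some $\kappa=\kappa(\rho)\ge1$,*

$$\kappa^{-1}W^2\le\|S-S'\|_F^2+\ell(U^\top U')^2\le\kappa W^2.\tag{13}$$

*Proof.* For an optimal coupling $(X,Y)$,

$$S^2-S'^2=\mathbb E(X-Y)X^\top+\mathbb EY(X-Y)^\top .$$

Both covariances are at most $2I$. Pairing with an arbitrary matrix and applying Cauchy–Schwarz therefore gives $\|S^2-S'^2\|_F\le2\sqrt2\,W$. On the other hand,

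$$\langle S^2-S'^2,S-S'\rangle_F=\operatorname{tr}[(S+S')(S-S')^2]\ge2s\|S-S'\|_F^2 .$$

This proves the first claim.

By Eq. 12, $W$ differs from $W_2(P_{SU},P_{SU'})$ by at most $\|S-S'\|_F$. The latter distance lies between $\sqrt{1-\rho}\,\ell(U^\top U')$ and $\sqrt2\,\ell(U^\top U')$. Together with the first claim at $s=\sqrt{1-\rho}$, this gives Eq. 13. □

### C.2 Minimax Lower Bound

This argument follows the Gaussian packing proof of Anonymous (2026), with a different entropy bound.

*Proof of Theorem 4(c).* Equip the symmetric matrices with the Frobenius inner product and its standard Gaussian measure. An operator-norm ball of radius $C\sqrt d$ has mass at least $1/2$. Bounding the density by its maximum shows that every Frobenius ball of radius $t$ has mass at most $(et^2/k)^{k/2}$. This equals $e^{-4k}$ at $t=e^{-9/2}\sqrt k$.

A maximal $t$-separated subset of the operator-norm ball therefore has at least $e^{4k}/2$ elements. After rescaling, we obtain symmetric matrices $H_1,\dots,H_M$ with

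$$\|H_j\|_{\rm op}\le1,\qquad\|H_i-H_j\|_F\ge c\sqrt d\quad(i\ne j),\qquad\log M\ge\max\{3,d^2\}.$$

Let $H$ be symmetric with $\|H\|_{\rm op}\le1/3$, and let $\xi\sim P_0$. A change of variables gives

$$\mathrm{KL}(P_{I\pm H}\|P_0)=\mathbb E[V(\xi\pm H\xi)-V(\xi)]-\log\det(I\pm H).$$

Log-likelihood ratios have integrable negative parts, so we may add the two expectations. Semiconcavity gives $V(x+h)+V(x-h)-2V(x)\le\beta\|h\|^2$. As both divergences are nonnegative,

$$\mathrm{KL}(P_{I+H}\|P_0)\le\beta\|H\|_F^2-\log\det(I-H^2)\le3\beta\|H\|_F^2 .$$

Take $A_j=I+\epsilon H_j$ with $\epsilon=\min\{\rho/3,\sqrt{d/(12\beta n)}\}$. Then $A_j\in\mathcal A_d(\rho)$ and $n\,\mathrm{KL}(P_{A_j}\|P_0)\le d^2/4$. By Lemma 9 with $s=2/3$, these laws are $c\epsilon\sqrt d$-separated. Fact (F5) gives $\mathfrak R_n\ge c\epsilon^2d$, which is Eq. 8. □

### C.3 Matching Cumulative Upper Bound

*Proof of Theorem 4(a).* Let $\Pi$ be the law of $P_{S'U'}$, where $S'$ is uniform on $\mathcal S$ and $U'$ is an independent Haar matrix. The orbit is compact by Eq. 12, and its elements are $T_2(2\sigma^2)$ by (F1). Define

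$$E_S(t)=-\log\mathbb Ee^{-t\|S-S'\|_F^2},\qquad G(t)=-\log\mathbb Ee^{-t\ell(U')^2}.$$

Both functions are nonnegative and nondecreasing. For $A=SU$, Eq. 13 and Haar invariance give

$$E_S(t/\kappa)+G(t/\kappa)\le F_{P_A}(t)\le E_S(\kappa t)+G(\kappa t).$$

Put $t_n=n/(400\kappa\sigma^2)$ and $K=\lceil1400\kappa^2\rceil$. By convexity, $\mathcal S$ contains $S+K^{-1/2}(\mathcal S-S)$. Restricting the integral defining $E_S(Kt)$ to this set and rescaling shows that

$$E_S(Kt)-E_S(t)\le\tfrac k2\log K .$$

Theorem 2, applied with constant $2\sigma^2$, now bounds the risk at every $A$ by

$$\frac{400\sigma^2}{n}\left[1+\tfrac k2\log K+G(t_{Kn})-G(t_n)\right].$$

The point mass at the origin has risk at most $2d$. Choosing the estimator with the smaller bound gives

$$\mathfrak R_n(P_0)\le C_\rho\sigma^2\psi_n(d)+\frac{400\sigma^2}{n}\left[G(t_{Kn})-G(t_n)\right].\tag{14}$$

The last term does not depend on $A$, and it telescopes. Write $g_m=G(t_{m+1})-G(t_m)\ge0$. Then

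$$\sum_{n=1}^N\frac{G(t_{Kn})-G(t_n)}n\le\sum_{m=1}^{KN-1}g_m\sum_{m/K<n\le m}\frac1n\le(1+\log K)\,G(t_{KN}).\tag{15}$$

It remains to bound $G$. Equation 12 gives $\ell(U)\le\sqrt d\,\|U-I\|_{\rm op}$, so $G(t)\le4td$. By (F4) and Haar invariance, the set $\{\|U-I\|_{\rm op}\le\eta\}$ has probability at least $(1+2/\eta)^{-d^2}$. Hence

$$G(t)\le td\eta^2+d^2\log(1+2/\eta).$$

Use the first bound for $t\le d$, and the second with $\eta^2=d/t$ for $t>d$. In both cases,

$$G(t)\le Cd^2\log(1+t/d).\tag{16}$$

Finally, $d^2/(d+n-1)\le\psi_n(d)\le2d^2/(d+n)$, so

$$d^2\log(1+N/d)\le\sum_{n\le N}\psi_n(d)\le2d^2\log(1+N/d).$$

Since $t_{KN}\le KN$ and $\log(1+Kx)\le K\log(1+x)$, Eqs. 14–16 prove the cumulative bound in Eq. 6. The second bound follows because $\mathfrak R_n$ is nonincreasing, so $n\mathfrak R_n\le\sum_{m\le n}\mathfrak R_m$. □

### C.4 Large Sample Sizes

*Proof of Theorem 4(b).* If $P_0$ is $O(d)$-invariant, then $G=0$ and Eq. 14 gives the claim for every $n$. In general, by Eq. 14 it suffices to show that for some $q\le d(d-1)/2$,

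$$G(Kt)-G(t)\longrightarrow\tfrac q2\log K\qquad(t\to\infty).\tag{17}$$

Let $\Gamma=\{U\in O(d):U_\#P_0=P_0\}$, which is a closed subgroup. Let $\mathfrak m$ be a linear complement of its Lie algebra in the skew-symmetric matrices, and put $q=\dim\mathfrak m$. The function $\ell$ descends to a continuous function on the compact manifold $O(d)/\Gamma$, vanishing only at the base point. If $q=0$, this space is finite and $G(t)$ has a finite limit, so Eq. 17 holds.

Suppose $q>0$. The triangle inequality gives $\ell(UU')\le\ell(U)+\ell(U')$. Hence, for $X\in\mathfrak m$ and $0<s<u$,

$$\ell(e^{uX})\le\frac us\,\ell(e^{sX})+s\|X\|_F .$$

It follows that

$$\lim_{s\downarrow0}\frac{\ell(e^{sX})}s=\sup_{u>0}\frac{\ell(e^{uX})}u=:\varphi(X).$$

If $X\ne0$, then $X$ is outside the Lie algebra of $\Gamma$, so $\varphi(X)>0$.

For skew-symmetric matrices, $\|e^X-e^Y\|_F\le\|X-Y\|_F$. By Eq. 12, the functions $X\mapsto\ell(e^{sX})/s$ are therefore all 1-Lipschitz. Their convergence is thus uniform on the unit sphere of $\mathfrak m$, and $\varphi$ is continuous. Consequently $\ell(e^X)\ge c_0\|X\|_F$ near the origin of $\mathfrak m$, for some $c_0>0$ depending on $P_0$.

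The map $X\mapsto e^X\Gamma$ is a chart near the base point, and in this chart the invariant probability measure has a continuous positive density $h$. Outside a small chart neighborhood, $\ell$ is bounded away from zero. Substituting $X=Y/\sqrt t$ and applying dominated convergence gives

$$t^{q/2}e^{-G(t)}\longrightarrow h(0)\int_{\mathfrak m}e^{-\varphi(Y)^2}dY\in(0,\infty).$$

This proves Eq. 17. □

### C.5 Transport to Image Space

*Proof of Corollary 7.* As in Anonymous (2026, Theorem 2), the bi-Lipschitz property and the triangle inequality give

$$\big(m_dW_2(P_A,Q)-\delta_d\big)_+\le W_2(P_{X,A},D_{A\#}Q)\le\delta_d+L_dW_2(P_A,Q).$$

Squaring and taking minimax risks yields

$$\tfrac12m_d^2\mathfrak R_n-\delta_d^2\le\mathfrak R_n^{\rm img}\le2\delta_d^2+2L_d^2\mathfrak R_n .$$

Now apply Theorem 4, noting that the minimum in Eq. 8 is at least $\rho^2\psi_n(d)/\beta$. □

## D Shapes with Slower Rates

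We first reduce Theorem 5 to the plane. Given a planar shape and a finite set of rotations, take the product of $\lfloor d/2\rfloor$ copies of the shape. Add one standard Gaussian coordinate if $d$ is odd. Draw an independent uniform rotation from the set for each block.

By (F3), the loss is at least the sum of the block losses. For any one block, the data from the other blocks serve only as independent randomization. The Bayes risk is therefore at least $\lfloor d/2\rfloor$ times the planar Bayes risk. Taking products preserves both the $T_2$ constant and the sub-Gaussian constant.

### D.1 A Transport Inequality on Stars

Let $J\ge4$, $a=\sqrt6$ and $u_j=(\cos(2\pi j/J),\sin(2\pi j/J))$ for $j\in\mathbb Z/J\mathbb Z$. Let $\lambda_j$ be uniform on the segment from $0$ to $au_j$. For a probability vector $p$, put $\nu_p=\sum_jp_j\lambda_j$.

**Lemma 10 (Geometry of stars).** *Every $\nu_p$ satisfies $T_2(13)$. If $\|p-p'\|_1\ge\epsilon$ and $J^2\epsilon\le64$, then $W_2(\nu_p,\nu_{p'})\ge a\epsilon/16$.*

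*Proof.* Write $\mu\ll\nu_p$ as $\mu=\sum_jq_j\mu_j$ with $\mu_j\ll\lambda_j$. Then

$$\mathrm{KL}(\mu\|\nu_p)=\mathrm{KL}(q\|p)+\sum_jq_j\mathrm{KL}(\mu_j\|\lambda_j).$$

The Gaussian distribution function exhibits $\lambda_j$ as an $a/\sqrt{2\pi}$-Lipschitz image of $\mathcal N(0,1)$. Facts (F1) and (F3) give

$$W_2^2(\mu,\nu_q)\le\frac{a^2}\pi\sum_jq_j\mathrm{KL}(\mu_j\|\lambda_j).$$

To compare $\nu_p$ and $\nu_q$, we transport both to

$$\sum_j\min\{p_j,q_j\}\lambda_j+\tfrac12\|p-q\|_1\delta_0 .$$

On a segment with $p_j>q_j$, put $\theta=1-q_j/p_j$ and move the mass of $\nu_p$ at radius $r$ to radius $(r-a\theta)_+/(1-\theta)$. If $\theta=1$, move it to the origin. No point moves by more than $a\theta$, so the cost is at most $a^2(p_j-q_j)^2/p_j$. Treating $\nu_q$ symmetrically gives

$$W_2^2(\nu_p,\nu_q)\le2a^2\sum_j\frac{(p_j-q_j)^2}{\max\{p_j,q_j\}}\le4a^2\,\mathrm{KL}(q\|p).$$

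The last step uses $y\log(y/x)-y+x\ge(x-y)^2/(2\max\{x,y\})$. By the triangle inequality and Cauchy–Schwarz,

$$W_2^2(\mu,\nu_p)\le a^2(4+1/\pi)\,\mathrm{KL}(\mu\|\nu_p)\le26\,\mathrm{KL}(\mu\|\nu_p).$$

For the separation claim, define $g(ru_j)=\operatorname{sign}(p_j-p_j')(r/a-1/2)_+$. Then

$$\int g\,d(\nu_p-\nu_{p'})=\|p-p'\|_1/8 .$$

The function $g$ is $1/a$-Lipschitz on each segment, is bounded by $1/2$ in absolute value, and vanishes at radii up to $a/2$. If $x$ and $y$ lie on different segments and one of them has radius above $a/2$, then

$$\|x-y\|\ge(a/2)\sin(2\pi/J)\ge2a/J .$$

In every case,

$$|g(x)-g(y)|\le\frac{\|x-y\|}a+\frac{J^2\|x-y\|^2}{4a^2}.$$

So $W=W_2(\nu_p,\nu_{p'})$ satisfies $\epsilon/8\le W/a+J^2W^2/(4a^2)$. When $J^2\epsilon\le64$, this forces $W\ge a\epsilon/16$. □

### D.2 The Two Lower Bounds

*Proof of Theorem 5(a).* Choose a prime $m\in[n^{1/5},2n^{1/5}]$, and set $J=3m$ and $\epsilon^2=\log(m)/(4n)$. For $n$ above a universal threshold, we have $m\ge17$, $\epsilon\le1/2$ and $J^2\epsilon\le64$. Let $\chi$ be the Legendre symbol modulo $m$, and define

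$$p^{(h)}_j=\frac{1+\epsilon\chi(j-h)}J,\qquad h=0,\dots,m-1 .$$

These are probability vectors because $\chi$ sums to zero over a period. The laws $\nu_{p^{(h)}}$ are rotations of one another. Each is invariant under rotation by $2\pi/3$ and has second moment $a^2/3=2$, so each is a shape.

For $h\ne h'$, the classical identity $\sum_{j\bmod m}\chi(j-h)\chi(j-h')=-1$ gives

$$\sum_{j\bmod m}\big(\chi(j-h)-\chi(j-h')\big)^2=2m .$$

Each difference has absolute value at most 2, so $\|p^{(h)}-p^{(h')}\|_1\ge\epsilon$. By Lemma 10, the $m$ laws are $T_2(13)$ and $a\epsilon/16$-separated.

The relative entropy of each law with respect to the equally weighted star is at most its $\chi^2$-divergence, which is at most $\epsilon^2$. Since $n\epsilon^2+\log2\le\frac12\log m$, fact (F5) gives planar Bayes risk at least $c\epsilon^2\ge c\log(n)/n$. □

*Proof of Theorem 5(b).* Put masses $(1+(-1)^j\epsilon)/6$ on the vertices of the regular hexagon of radius $\sqrt2$, where $\epsilon=1/(4\sqrt n)$. This is a bounded shape. Rotation by $\pi/3$ reverses the sign of $\epsilon$.

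The two resulting laws have total variation distance $\epsilon$, and distinct vertices are at least $\sqrt2$ apart. Their squared $W_2$ distance is therefore at least $2\epsilon$. Their relative entropy is

$$\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le4\epsilon^2 .$$

By Pinsker's inequality, every test based on $n$ samples has average error probability at least $1/4$. Applying this to the test that selects the law nearer to $\widehat Q$ shows that the planar Bayes risk is at least $\epsilon/8$. The cumulative bound follows because the minimax risk is nonincreasing in the sample size. □

## E Unknown Independent Components

### E.1 Estimating One Marginal

**Lemma 11 (Empirical laws on the line).** *If $\mu$ is $T_2(\sigma^2)$ on $\mathbb R$, then its empirical law from $m$ samples satisfies $\mathbb EW_2^2(\mu_m,\mu)\le C\sigma^2\log(1+m)/m$.*

*Proof.* Let $F$ be the distribution function of $\mu$, $f$ the density of its absolutely continuous part, and $x_0$ a median. We use two published results.

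First, every law on $\mathbb R$ satisfies (Bobkov & Ledoux, 2019, Theorem 5.1)

$$\mathbb EW_2^2(\mu_m,\mu)\le\frac{2J_2(\mu)}{m+1},\qquad J_2(\mu)=\int_{\{0<F<1\}}\frac{F(1-F)}f\,dx .$$

Second, the Poincaré inequality in (F2) implies Muckenhoupt's condition (Muckenhoupt, 1972; Bobkov & Götze, 1999):

$$\mu([x,\infty))\int_{x_0}^x\frac{dt}{f(t)}\le C\sigma^2\qquad(x>x_0),$$

with the symmetric bound to the left of $x_0$.

For $m\le3$, the bound $\mathbb EW_2^2(\mu_m,\mu)\le2\operatorname{Var}\mu\le2\sigma^2$ suffices. For $m\ge4$, let

$$x_+=\inf\{x:\mu((x,\infty))\le1/m\},$$

and define $x_-$ symmetrically. Let $\mu'$ be the law of $X\sim\mu$ clipped to $[x_-,x_+]$.

The variable $(X-x_+)_+$ vanishes with probability at least $1/2$, so its second moment is at most twice its variance. Apply the Poincaré inequality to smooth approximations that vanish on $(-\infty,x_+]$. This gives $\mathbb E(X-x_+)_+^2\le2\sigma^2/m$. The left tail is handled in the same way, so the mean squared clipping error is at most $4\sigma^2/m$.

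By Muckenhoupt's condition, each interval $\{x\ge x_0:2^{-j-1}<1-F(x)\le2^{-j}\}$, $j\ge1$, contributes at most $C\sigma^2$ to $J_2$. At most $\log_2m$ of these intervals meet $[x_0,x_+)$. The same holds on the left, so $J_2(\mu')\le C\sigma^2\log m$.

Clip the sample to obtain the empirical law $\mu'_m$ of $\mu'$. The triangle inequality along $\mu_m,\mu'_m,\mu',\mu$ proves the lemma. □

### E.2 Selecting the Gauge

*Proof of Theorem 6.* The class contains the Gaussian orbit, so Theorem 4(c) gives the lower bound. For $n\le d$, the point mass at the origin attains the upper bound.

Suppose $n>d$, and put $m=\lfloor n/2\rfloor$ and $\eta^2=d/n$. By (F4), $\mathcal A_d(\rho)$ contains an operator-norm $\eta$-net $\mathcal B$ with

$$\log|\mathcal B|\le Cd^2\log(1+n/d).$$

For $B\in\mathcal B$, let $\nu_{B,i}$ be the empirical law of the $i$th coordinate of $B^{-1}Z$ over the first $m$ observations. Fix a $W_2$-dense sequence in the set of $T_2(\sigma^2)$ laws on $\mathbb R$. Let $\widetilde\nu_{B,i}$ be its first element whose distance to $\nu_{B,i}$ is within $\eta$ of the infimum. By (F1), each candidate

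$$Q_B=B_\#(\widetilde\nu_{B,1}\otimes\dots\otimes\widetilde\nu_{B,d})$$

is $T_2(2\sigma^2)$. Conditionally on the first $m$ observations, apply Eq. 4 to these candidates using the remaining observations. This gives

$$\mathbb EW_2^2(P,\widehat Q)\le C\min_{B\in\mathcal B}\mathbb EW_2^2(P,Q_B)+C\sigma^2\frac{d^2}n\log\left(1+\frac nd\right).\tag{18}$$

Let $P=A_\#(P_1\otimes\dots\otimes P_d)$, and choose $B\in\mathcal B$ with $\|A-B\|_{\rm op}\le\eta$. Let $P_{i,m}$ be the empirical law of the $i$th coordinate of $A^{-1}Z$ over the first $m$ observations. Matching each observation with itself gives

$$\sum_i\mathbb EW_2^2(\nu_{B,i},P_{i,m})\le\|B^{-1}A-I\|_F^2\le\frac{d\eta^2}{1-\rho}.$$

Since $P_i$ is $T_2(\sigma^2)$, the choice of $\widetilde\nu_{B,i}$ ensures that

$$W_2(\widetilde\nu_{B,i},P_i)\le2W_2(\nu_{B,i},P_i)+\eta .$$

Equation 12, (F3) and Lemma 11 now yield

$$\mathbb EW_2^2(P,Q_B)\le2d\eta^2+4\sum_i\mathbb EW_2^2(\widetilde\nu_{B,i},P_i)\le C_\rho\frac{d^2}n+C\sigma^2\frac{d\log(1+n)}n .$$

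Bernoulli's inequality gives $\log(1+n)\le d\log(1+n/d)$. Substituting into Eq. 18 completes the proof. □
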